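\documentclass{article}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\fGW}{fGW}
\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\diam}{diam}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\title{$k$-Nearest Neighbors in $Z$-Gromov--Wasserstein Space:\\ Sharp Dimension and the Admissible Feature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hohmeier, Fraiman and Moosm\"uller studied the universal consistency of $k$-nearest neighbors ($k$-NN) on graphs under the Gromov--Wasserstein (GW) distance, and on graphs with Euclidean node features under the fused distance (fGW). They asked for the most general attribute space $Z$ for which consistency holds. We give a necessary and sufficient condition, for finite networks with uniform measure, every complete separable $Z$, and every finite exponent. For fGW with exponents $p,q$, it reduces to one metric condition on the feature space. All complete Riemannian manifolds satisfy it, an ultrametric space does so only if it is countable, and $(\R^d,\|\cdot\|^\theta)$ does so exactly when $\theta\min(p,q)\ge1$. For graphs without features, we show that the uniform $m$-point spaces have Nagata dimension $\exp(\Theta(m^2))$ under $\GW_p$. The upper bound holds at all scales and inside every ambient metric space.
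\end{abstract}

\section{Introduction}

The $k$-nearest neighbors ($k$-NN) classifier labels an object by a vote among the $k$ closest training objects, so it can be used wherever a distance is available. For graphs of different sizes, one such distance is M\'emoli's Gromov--Wasserstein distance \cite{Memoli}. Its fused version \cite{Vayer} also accounts for node features. Both are instances of the $Z$-Gromov--Wasserstein distance of Bauer, M\'emoli, Needham and Nishino \cite{BMNN}, in which each pair of nodes carries an attribute from a metric space $Z$.

The main theorems of Hohmeier, Fraiman and Moosm\"uller \cite{HFM} state that $k$-NN is universally consistent on finite metric spaces with uniform measure under $\GW_2$, and on such spaces with features in $\R^d$ under $\fGW_{\alpha,1,2}$. Their paper closes by asking which other exponents are allowed, and what the most general choice of $Z$ is. We answer both questions for finite networks with uniform measure. We also replace their qualitative dimension statement by a bound of the correct exponential order.

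\subsection{Notation and Definitions}

Throughout, $p,q,t\in[1,\infty)$, $n$ is the sample size, and $Z$ and $\Omega$ are nonempty complete separable metric spaces. Metrics are denoted by $d$. We write $M_1\oplus_qM_2$ for a product with the metric $(d_1^q+d_2^q)^{1/q}$, and $Z^m$ for $Z\oplus_p\dots\oplus_pZ$.

\begin{Def}
A \emph{$Z$-network} is a finite probability space $(X,\mu)$ with a kernel $\omega:X\times X\to Z$. We denote a network by its kernel, and set
\[
\GW_p(\omega,\omega')=\min_{\pi\in\Cpl(\mu,\mu')}\Big(\sum_{a,b,a',b'}d\big(\omega(a,a'),\omega'(b,b')\big)^p\,\pi_{ab}\,\pi_{a'b'}\Big)^{1/p},
\]
where $\Cpl$ is the set of couplings. This is a pseudometric \cite{BMNN}, and we identify networks at distance zero. Let $\G_m(Z)$ be the set of classes of $m$-node networks with uniform measure, and let $\G(Z)=\bigcup_m\G_m(Z)$.
\end{Def}

Splitting nodes shows that $\G(Z)$ contains every network with rational node weights. The space is separable, since $\G_m(Z)$ is a continuous image of $Z^{m^2}$. Let $\X(m)\subset\G_m(\R)$ consist of the $m$-point metric spaces with uniform measure. Then $\X=\bigcup_m\X(m)$ is the space of graphs in \cite{HFM}.

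\begin{Def}
A \emph{structured object} over $\Omega$ is a finite metric space $(X,d_X)$ with uniform measure and a feature map $f:X\to\Omega$. For $\alpha\in(0,1)$, the $p$-th power of the distance $\fGW_{\alpha,p,q}$ between $(X,f)$ and $(X',f')$ is
\[
\min_{\pi}\sum_{a,b,a',b'}\Big[\alpha|d_X(a,a')-d_{X'}(b,b')|^q+(1-\alpha)\,d(f(a),f'(b))^q\Big]^{p/q}\pi_{ab}\,\pi_{a'b'}.
\]
We write $\Y(\Omega)$ for the space of structured objects modulo distance zero.
\end{Def}

For a distribution on $M\times\{0,1\}$, let $L^*$ be the Bayes risk and let $L_n$ be the risk of $k_n$-NN trained on $n$ independent samples. Distance ties are broken in favor of earlier samples.

\begin{Def}
We call $k_n$-NN \emph{universally consistent} on $M$ if, for every distribution, $\Ex L_n\to L^*$ whenever $k_n\to\infty$ and $k_n/n\to0$, and $L_n\to L^*$ almost surely when also $k_n/\log n\to\infty$. We say that it \emph{fails} on $M$ if, for every sequence with $k_n/n\to0$, some distribution has $L^*=0$ and $\limsup_n\Ex L_n\ge1/2$, however ties are broken.
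\end{Def}

\begin{Def}
Let $A$ be a subset of a metric space $M$. Points $x_1,\dots,x_N\in A$ form a \emph{Besicovitch family} with \emph{hub} $h\in M$ if $d(x_i,h)<d(x_i,x_j)$ for all $i\ne j$. Let $b(A,M)$ be the supremum of the sizes of such families. A separable space $M$ has \emph{$\sigma$-finite Nagata dimension} if it is a countable union of sets $A$ with $b(A,M)<\infty$.
\end{Def}

In the terminology of \cite[Section 3]{Pestov}, $b(A,M)-1$ is the Nagata dimension of $A$ in $M$ on the scale $+\infty$. The usual definition of $\sigma$-finite dimension allows a finite scale for each set. It agrees with ours, because a separable set can be cut into countably many pieces of diameter less than its scale.

Let $\PP_p(Z)$ be the space of finitely supported probability measures on $Z$ with the Wasserstein distance $W_p$. It contains $Z$ as the set of Dirac masses, and
\[
W_p(x,\nu)=\Big(\int d(x,y)^p\,d\nu(y)\Big)^{1/p}.
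\]
For $A\subset Z$ we abbreviate $b_p(A)=b(A,\PP_p(Z))$. Our criterion asks that large families miss the Besicovitch inequality by a definite margin.

\begin{Def}\label{def:tame}
A set $A\subset M$ is \emph{$t$-tame in $M$} if there are $N\ge2$ and $\delta\in(0,1)$ with the following property. For any $h\in M$ and any $x_1,\dots,x_N\in A$, not necessarily distinct, some $i\ne j$ satisfy
\begin{equation}\label{eq:tame}
d(x_i,x_j)^t\le\max(r_i,r_j)^t-\delta\eps^t,\qquad\text{where } r_i=d(x_i,h),\quad\eps=\min_lr_l.
\end{equation}
A set $A\subset Z$ is \emph{$(p,t)$-tame} if it is $t$-tame in $\PP_p(Z)$. The space $Z$ is \emph{$\sigma$-$(p,t)$-tame} if it is a countable union of such sets.
\end{Def}

Finally, for a finite set $F$ with at least two points, let $\rho(x)$ be the distance from $x\in F$ to $F\setminus\{x\}$. We call $F$ an \emph{influence clique} if $d(x,y)\le\rho(x)+\rho(y)$ for all $x,y\in F$. This says that its closed sphere-of-influence graph \cite{Toussaint} is complete.

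\subsection{Main Results}

The first result covers graphs with or without vector-valued features.

\begin{Thm}\label{thm:dim}
There is an absolute constant $C$ such that, for every normed space $Z$ of finite dimension $D$, every $p$ and $m$, and every metric space $M$ containing $(\G_m(Z),\GW_p)$ isometrically,
\[
b(\G_m(Z),M)\le\exp\big(C(p+D)m^2\big).
\]
For $m\ge4$ and every $p$, we have $b(\X(m),\X(m))\ge\exp(m^2/128)$. The spaces $(\X,\GW_p)$ and $(\G(Z),\GW_p)$ have $\sigma$-finite Nagata dimension, and $k_n$-NN is universally consistent on them.
\end{Thm}

Here $M$ may be the whole Gromov--Wasserstein space, including objects with infinite support. The next two results determine how far the attribute space can be generalized.

\begin{Thm}\label{thm:Z}
For every $Z$ and $p$, the following are equivalent.
\begin{enumerate}
\item[(i)] $k_n$-NN is universally consistent on $(\G(Z),\GW_p)$.
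\item[(ii)] $(\G(Z),\GW_p)$ has $\sigma$-finite Nagata dimension.
\item[(iii)] For every $m$, the space $Z^m$ is a countable union of sets $A$ with $b_p(A)<\infty$.
\end{enumerate}
If these conditions do not hold, then $k_n$-NN fails on $\G(Z)$. They hold when $Z$ is $\sigma$-$(p,p)$-tame. If $Z$ is not totally disconnected, they hold only in that case.
\end{Thm}

\begin{Thm}\label{thm:fgw}
Let $\alpha\in(0,1)$ and $t=\min(p,q)$. If $\Omega$ is $\sigma$-$(p,t)$-tame, then $(\Y(\Omega),\fGW_{\alpha,p,q})$ has $\sigma$-finite Nagata dimension and $k_n$-NN is universally consistent on it. Otherwise $k_n$-NN fails on it.

When $p=1$ or $q=1$, the condition holds if and only if $\Omega$ is a countable union of sets in each of which the influence cliques have bounded size.
\end{Thm}

The last statement includes the exponents $(p,q)=(1,2)$ of \cite{HFM}. The criterion can be evaluated in many cases.

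\begin{Cor}\label{cor:examples}
The $k_n$-NN classifier is universally consistent on $(\Y(\Omega),\fGW_{\alpha,p,q})$
\begin{enumerate}
\item[(a)] always, if $\Omega$ is a closed subset of a finite-dimensional normed space or of a complete connected smooth Riemannian manifold;
\item[(b)] exactly when $\dim\Omega<\infty$, if $\Omega$ is a Banach space;
\item[(c)] exactly when $\Omega$ is countable, if $\Omega$ is ultrametric;
\item[(d)] exactly when $\theta\min(p,q)\ge1$, if $\Omega$ is $\R^d$ with the metric $\|x-y\|^\theta$, where $d\ge1$ and $0<\theta\le1$.
\end{enumerate}
\end{Cor}

In (c) and (d), $k_n$-NN is always universally consistent on $\Omega$ itself. Thus consistency on the features does not imply consistency on the attributed graphs.

\subsection{Related Work}

Stone \cite{Stone} proved universal consistency in $\R^d$ by covering the space with cones. In metric spaces, consistency follows from the Lebesgue differentiation property \cite{CG,CD}. That property follows from $\sigma$-finite Nagata dimension, by work of Preiss \cite{Preiss} and of Assouad and Quentin de Gromard \cite{AQ}. Pestov \cite{Pestov} proved that this dimension condition is also necessary for consistency in a complete separable space. Our task is to decide when it holds for spaces of networks. Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW} showed that the difference between $\sigma$-finite dimension and a bound at all scales matters for regression with unbounded responses. Ponnoprat \cite{Ponnoprat} studied $k$-NN in Wasserstein spaces.

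The closest work is \cite{HFM}, which builds on Sturm's model of $m$-point spaces \cite{Sturm}. Its argument uses bi-Lipschitz charts to bound the Assouad--Nagata dimension. This is a different invariant from the Nagata dimension in the differentiation theorem. Its finiteness does not imply consistency, as the Heisenberg group shows \cite{Pestov}; Section~\ref{sec:examples} gives two bi-Lipschitz equivalent spaces of attributed graphs with opposite behavior. We therefore do not use the results of \cite{HFM}. Their two consistency statements are true, and are special cases of Theorems~\ref{thm:dim} and~\ref{thm:fgw}.

Besicovitch properties are known to be sensitive to the metric chosen on a product; see Le Donne and Rigot \cite{LR} and the survey \cite{Rigot}. Exponent thresholds for parabolic metrics were found by Aimar and Forzani \cite{AF} and by Dobronravov \cite{Dobronravov}, and Corollary~\ref{cor:examples}(d) is a counterpart for graphs. Inequality \eqref{eq:tame} resembles the rough angle conditions of Zolotov \cite{Zolotov}, but its margin involves only the smallest distance in the family. In normed spaces, the link between sphere-of-influence graphs and Besicovitch's theorem is classical; see \cite{FL,NPS}.

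\subsection{Outline}

Section~\ref{sec:dim} shows that tameness is preserved by products, and that a product with a non-tame factor can contain large Besicovitch families. Sections~\ref{sec:gw}, \ref{sec:Z} and~\ref{sec:fgw} prove Theorems~\ref{thm:dim}, \ref{thm:Z} and~\ref{thm:fgw}, respectively. Section~\ref{sec:examples} proves Corollary~\ref{cor:examples}.

\section{Finite Nagata Dimension under Products}\label{sec:dim}

\subsection{Dimension and Consistency}

The first two lemmas are versions of known results. We include proofs because our spaces of networks need not be complete.

\begin{Lem}\label{lem:consistent}
If $M$ is separable and has $\sigma$-finite Nagata dimension, then $k_n$-NN is universally consistent on $M$.
\end{Lem}

\begin{proof}
Chaudhuri and Dasgupta \cite[Theorem 2 of the arXiv version]{CD} prove both required modes of convergence on a separable metric space, under one assumption on the law $\mu$ of the input: for each bounded measurable $f$, the $\mu$-averages of $f$ over the closed balls $B(x,r)$ tend to $f(x)$ as $r\downarrow0$, for $\mu$-almost every $x$. Bounded continuous functions are dense in $L^1(\mu)$. It therefore suffices to show, for $g\ge0$ integrable, $c>0$ and $b(A,M)<\infty$, that
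\[
\mu^*\Big\{x\in A:\int_{B(x,r)}g\,d\mu>c\,\mu(B(x,r))\text{ for some }r>0\Big\}\le\frac{b(A,M)}{c}\int g\,d\mu,
\]
where $\mu^*$ is outer measure.

By right continuity we may take $r$ rational. By continuity of $\mu^*$ from below we may then restrict to finitely many radii $\rho_1>\dots>\rho_J$. Assign such a radius to each point of the set. For $j=1,\dots,J$ in turn, consider the points with radius $\rho_j$ that are not yet covered. Choose among them a maximal set with mutual distances greater than $\rho_j$, and select the corresponding balls. The selected balls are countably many and cover the set. The centers of those containing a point $h$ form a Besicovitch family with hub $h$, so there are at most $b(A,M)$ of them. Summing over the selected balls gives the inequality.
\end{proof}

The next construction follows Preiss \cite{Preiss} and Pestov \cite{Pestov}.

\begin{Lem}\label{lem:fail}
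Let $F$ be a nonempty complete subset of a separable space $M$. If $b(V,M)=\infty$ for every nonempty relatively open $V\subset F$, then $k_n$-NN fails on $M$.
\end{Lem}

\begin{proof}
Let $k_n/n\to0$. We construct finite families $\mathcal B_l$ of closed balls of $F$ with positive radii. Each member of $\mathcal B_l$ will have diameter at most $2^{-l}$, and smaller than its distance to any other member. Let $\mathcal B_0$ consist of one ball.

Given $\mathcal B_l$, put $w_l=2^{-l-2}/|\mathcal B_l|$ and choose $n_l$ with $n_lw_l\ge\max(2k_{n_l},l+1)$. In the relative interior of each $B\in\mathcal B_l$, choose a Besicovitch family of size $(l+2)n_l$, with hub $h_B$. Surround its points by small closed balls inside $B$, called the children of $B$. We take them so small that the diameter conditions hold and $d(x,h_B)<d(x,x')$ whenever $x,x'$ lie in different children of $B$. The children form $\mathcal B_{l+1}$.

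By completeness, $K=\bigcap_l\bigcup\mathcal B_l$ is a Cantor set. It carries a nonatomic probability measure $\mu_0$ giving equal mass to the members of each $\mathcal B_l$. The distribution
\[
\tfrac12\,\mu_0\otimes\delta_0+\sum_{l\ge0}\sum_{B\in\mathcal B_l}w_l\,\delta_{(h_B,1)}
\]
has $L^*=0$, because the hubs form a countable set.

Let $x\in K$ lie in a child $B'$ of $B\in\mathcal B_l$. Every point of $K\setminus B'$ is strictly farther from $x$ than $h_B$ is; for points outside $B$, use $d(x,h_B)<\diam B$. In a sample of size $n_l$, a point of $B'$ with label $0$ appears with probability at most $1/(l+2)$. By Chebyshev's inequality, $(h_B,1)$ appears fewer than $k_{n_l}$ times with probability at most $4/(l+1)$. Outside these two events, all $k_{n_l}$ neighbors of $x$ have label $1$. Hence $\liminf_l\Ex L_{n_l}\ge1/2$.
\end{proof}

\begin{Lem}\label{lem:kernel}
Let $\mathcal C$ be a class of subsets of $Z$ that is closed under taking subsets. If $Z$ is not a countable union of members of $\mathcal C$, then some nonempty closed $F\subset Z$ has no nonempty relatively open subset in $\mathcal C$.
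\end{Lem}

\begin{proof}
Let $O$ be the union of all open sets that are countable unions of members of $\mathcal C$. By the Lindel\"of property, $O$ is such a set, so $F=Z\setminus O$ is nonempty. If $V$ is open and $V\cap F\in\mathcal C$, then $V=(V\cap F)\cup(V\cap O)$ is also such a set. Thus $V\cap F=\varnothing$.
\end{proof}

\subsection{Tame Sets}

Three facts follow directly from Definition~\ref{def:tame}. A $t$-tame set has $b(A,M)<N$. It is $t'$-tame for all $t'\ge t$, as one sees by multiplying \eqref{eq:tame} by $\max(r_i,r_j)^{t'-t}$. Finally, in checking tameness we may assume $\eps>0$: if $h=x_j$, then \eqref{eq:tame} holds for every $i$.

Below, a family is called \emph{large} if its size exceeds a threshold that depends only on the constants in play, and not on the points or the hub.

\begin{Lem}\label{lem:cones}
Suppose that for each $o\in A$, the set $A\setminus\{o\}$ is a union of $K$ sets, in each of which
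\begin{equation}\label{eq:cone}
d(x,y)\le|d(x,o)-d(y,o)|+\tfrac1{16}\min\big(d(x,o),d(y,o)\big).
\end{equation}
Then $A$ is $1$-tame in every metric space $M\supset A$, with $N=17K+2$ and $\delta=1/2$.
\end{Lem}

\begin{proof}
We may assume that the $N$ points are distinct. Let $o$ be one that is closest to $h$, and write $|x|=d(x,o)$. Eighteen of the other points lie in one of the $K$ sets. If two of these have $|x|\ge|y|\ge4\eps$, then $d(x,y)\le|x|-3\eps\le d(x,h)-2\eps$. Otherwise seventeen have $|x|<4\eps$, and two of those have $\big||x|-|y|\big|\le\eps/4$. Then $d(x,y)\le\eps/2\le d(x,h)-\eps/2$.
\end{proof}

A finite-dimensional normed space satisfies the hypothesis: split its unit sphere into sets of diameter at most $1/16$ and take the cones over them. Such a space is therefore $(p,t)$-tame for all $p$ and $t$.

Allowing measures as hubs forces a doubling property.

\begin{Lem}\label{lem:doubling}
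Let $A\subset Z$ satisfy $b_p(A)<\infty$, and let $l\ge2$ and $\eta\in(0,1)$. There is $N$ such that, for every $R$, any family of $N$ points of $A$ with diameter at most $R$ has a subfamily of $l$ points with diameter at most $\eta R$.
\end{Lem}

\begin{proof}
Put $B=b_p(A)+1$ and choose $c>1$ with $c^p(1-1/B)<1$. Cover $(\eta R,R]$ by disjoint intervals of the form $(a,ca]$, whose number does not depend on $R$. Color each pair by the interval containing its distance, with one more color for distances at most $\eta R$. By Ramsey's theorem, a large family contains $\max(l,B)$ points whose pairs all have one color. Suppose that this color is $(a,ca]$, and let $\nu$ be uniform on $B$ of the points. Each of these has $W_p(x_i,\nu)\le ca(1-1/B)^{1/p}<a$. They form a Besicovitch family of size $B$, which is impossible.
\end{proof}

\begin{Lem}\label{lem:product}
Let $t\le q$, and let $A_1\subset Z_1$ and $A_2\subset Z_2$ be $(p,t)$-tame. Then $A_1\times A_2$ is $t$-tame in $\PP_p(Z_1)\oplus_q\PP_p(Z_2)$. In particular, a product of $(p,p)$-tame sets is a $(p,p)$-tame subset of $Z_1\oplus_pZ_2$.
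\end{Lem}

\begin{proof}
Let $N_0,\delta$ be constants that work for both sets. Take a large family in $A_1\times A_2$ and a hub. Write $r_i^q=a_i^q+b_i^q$, where $a_i,b_i$ are the distances to the hub in the two factors. After exchanging the factors if necessary and discarding at most half of the points, we have $a_i\ge b_i$ for all $i$. Order the points so that $(a_i)$ is nonincreasing. By the Erd\H{o}s--Szekeres theorem, we may pass to a large subsequence on which $(b_i)$ is monotone. Let $a$ be the last term of $(a_i)$. Then $a_i\ge r_i/2$ and $a\ge\eps/2$, where $\eps$ refers to the original family. For a pair $i<j$, let $d_1,d_2$ be its distances in the factors and $d$ its distance in the product.

Suppose that $(b_i)$ is nonincreasing. Color the pair according to which of the inequalities
\[
d_1^t\le a_i^t-\delta a^t,\qquad d_2\le b_i
\]
hold. Among any $N_0$ points, each inequality holds for some pair. In a monochromatic set of $N_0$ points, both therefore hold for every pair. For such a pair,
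\[
d^q\le r_i^q-\delta a_i^{q-t}a^t\le r_i^q\big(1-2^{-q}\delta(\eps/r_i)^t\big).
\]
Raising this to the power $t/q\le1$ gives $d^t\le r_i^t-(t/q)2^{-q}\delta\eps^t$.

Suppose instead that $(b_i)$ is nondecreasing. Then every $b_i$ is at most $a$, so the second coordinates have diameter at most $2a$. By Lemma~\ref{lem:doubling}, there are $N_0$ points among which $d_2^t\le\delta a^t/2$ for all pairs. Some pair of them has $d_1^t\le a_i^t-\delta a^t$. Since $t\le q$,
\[
d^t\le d_1^t+d_2^t\le r_i^t-2^{-t-1}\delta\eps^t.
\]

For the last assertion take $t=q=p$, and note that $W_p((x,y),\nu)^p=W_p(x,\nu_1)^p+W_p(y,\nu_2)^p$, where $\nu_1,\nu_2$ are the marginals of $\nu$.
\end{proof}

Conversely, when the margin in \eqref{eq:tame} is missing, one extra real coordinate produces Besicovitch families. We use the convention $0^0=1$.

\begin{Lem}\label{lem:converse}
Let $t\le p$, and suppose that for some $\kappa,C>0$ a function $\Phi$ on $[0,\infty)^2$ satisfies
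\begin{equation}\label{eq:Phi}
\kappa D^p+D^{p-t}u^t\le\Phi(D,u)\le\kappa D^p+C(D^{p-t}u^t+u^p).
\end{equation}
If a bounded set $A\subset Z$ is not $(p,t)$-tame, then for every $N\ge2$ there are $x_1,\dots,x_N\in A$, numbers $u_1,\dots,u_N\in[0,\diam A]$ and $\nu\in\PP_p(Z)$ such that
\[
R_i:=\int\Phi(d(x_i,y),u_i)\,d\nu(y)<\Phi\big(d(x_i,x_j),|u_i-u_j|\big)\qquad(i\ne j).
\]
\end{Lem}

\begin{proof}
If $b_p(A)=\infty$, take a Besicovitch family and $u_i=0$. So assume $b_p(A)<\infty$. Choose $L>1$ and $\theta,\delta\in(0,1/2)$ with
\[
\kappa L^p\ge\kappa+2C,\qquad 2C\theta<2^{-p-1},\qquad\kappa p\delta<2^{-p-1}\theta^{Nt}.
\]
There are arbitrarily large families in $A$, with a hub $\nu$, in which every pair violates \eqref{eq:tame}. Such a family has $\eps>0$ and $d(x_i,x_j)>\max(r_i,r_j)/2$. By Lemma~\ref{lem:doubling}, the number of its points with $r_i\in[R/L,R]$ is bounded, uniformly in $R$ and in the family. We can therefore select $x_1,\dots,x_N$ with $r_{i+1}\le r_i/L$. Keep the original value of $\eps$, and put $u_i=\theta^{N+1-i}\eps$. Then $u_i\le\eps/2\le\diam A$.

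Since $u_i\le r_i$, Jensen's inequality and \eqref{eq:Phi} give $R_i\le\kappa r_i^p+2Cr_i^{p-t}u_i^t$. For $i<j$ it follows that
\[
R_i\le\kappa r_i^p+2^{-p-1}r_i^{p-t}u_j^t,\qquad R_j\le(\kappa+2C)r_j^p\le\kappa r_i^p.
\]
On the other hand, $D=d(x_i,x_j)$ satisfies $D\ge r_i/2$, and Bernoulli's inequality gives $D^p\ge r_i^p-p\delta r_i^{p-t}\eps^t$. As $u_j-u_i\ge u_j/2$ and $u_j\ge\theta^N\eps$, we obtain
\[
\Phi(D,u_j-u_i)\ge\kappa r_i^p+r_i^{p-t}\big(2^{-p}u_j^t-\kappa p\delta\eps^t\big)>\kappa r_i^p+2^{-p-1}r_i^{p-t}u_j^t.\qedhere
\]
\end{proof}

\section{Universal Consistency of GW-$k_n$-NN on Graphs}\label{sec:gw}

We first describe $\GW_p$ near a fixed network, for an arbitrary $Z$. We then prove the cone condition \eqref{eq:cone} at all scales when $Z$ is normed.

\subsection{The $m$-Point Networks Model}\label{sec:model}

Two distinct nodes are \emph{twins} if the kernel has the same row and the same column at both. Merging twins and adding their weights does not change the class of a network. Hence every element of $\G(Z)$ has a twin-free representative with positive rational weights.

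Fix a twin-free kernel $\omega_0$ on $[m]=\{1,\dots,m\}$, with positive weights $w=(w_a)$, and put $w_*=\min_aw_a$. Let $\Gamma$ be the group of permutations that preserve both $\omega_0$ and $w$.

A \emph{labeling} of a finite probability space $(T,\Prob)$ is a map $\lambda:T\to[m]$ with law $w$. For a kernel $\omega$ on $[m]$, put $\omega^\lambda(x,x')=\omega(\lambda x,\lambda x')$. For kernels $H,H'$ on $T$ and $E\subset T^2$, put
\[
d_E(H,H')=\Big(\int_Ed(H,H')^p\,d(\Prob\otimes\Prob)\Big)^{1/p}.
\]
For kernels on $([m],w)$, the distance $\GW_p(\omega,\omega')$ is the minimum of $d_{T^2}(\omega^\lambda,(\omega')^{\lambda'})$ over all $T$ and all pairs of labelings.

\begin{Lem}\label{lem:rigid}
There are $\kappa,s>0$, with $s\le\kappa/12$ and $(3s/\kappa)^p\le w_*/4$, such that the following hold for any two labelings $\lambda,\lambda'$ of any $T$.
\begin{enumerate}
\item[(a)] If $d_{T^2}(\omega_0^\lambda,\omega_0^{\lambda'})\le6s$, then $\Prob(\lambda'\ne\sigma\lambda)\le w_*/8$ for some $\sigma\in\Gamma$.
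\item[(b)] If $G\subset T$, $U=G\cap\{\lambda=\lambda'\}$ and $\Prob(T\setminus U)\le w_*/2$, then
\[
d_{G^2\setminus U^2}(\omega_0^\lambda,\omega_0^{\lambda'})\ge4\kappa\,\Prob(G\setminus U)^{1/p}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
We begin with (b). Since $\omega_0$ is twin-free, there is $g>0$ such that, for any two distinct nodes, their rows or their columns differ by at least $g$ in some position $c$. For $x\in G\setminus U$, choose such a $c$ for the nodes $\lambda x$ and $\lambda'x$. The set $U_c=U\cap\{\lambda=c\}$ has measure at least $w_*/2$. The two kernels differ by at least $g$ on $\{x\}\times U_c$ or on $U_c\times\{x\}$. These sets are disjoint for different $x$, so (b) holds with $(4\kappa)^p=g^pw_*/2$.

In (a), the distortion $d_{T^2}(\omega_0^\lambda,\omega_0^{\lambda'})$ is a continuous function of the joint law of $(\lambda,\lambda')$, which ranges over the compact set $\Cpl(w,w)$. Suppose that the distortion vanishes. If $(a,b)$ and $(a,b')$ are both in the support of this law, then $b$ and $b'$ have equal rows and equal columns, so $b=b'$. By symmetry the support is the graph of a permutation, and this permutation lies in $\Gamma$. Compactness now gives (a) for all sufficiently small $s$.
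\end{proof}

Let $V(\omega_0,w)$ be the set of kernels on $([m],w)$ whose entries are at distance less than $s$ from the corresponding entries of $\omega_0$. Any two such kernels satisfy
\begin{equation}\label{eq:identity}
\GW_p(\omega,\omega')^p\le\sum_{a,a'}w_aw_{a'}\,d\big(\omega(a,a'),\omega'(a,a')\big)^p\le(2s)^p.
\end{equation}

\begin{Lem}\label{lem:isometry}
If $\Gamma$ is trivial, the first inequality in \eqref{eq:identity} is an equality on $V(\omega_0,w)$.
\end{Lem}

\begin{proof}
Let $\lambda,\lambda'$ be optimal labelings for $\omega,\omega'$. Then $d_{T^2}(\omega_0^\lambda,\omega_0^{\lambda'})\le4s$, so $\tau=\Prob(\lambda\ne\lambda')\le w_*/8$. Put $U=\{\lambda=\lambda'\}$. The set $E=T^2\setminus U^2$ has measure at most $2\tau$. By Lemma~\ref{lem:rigid}(b) with $G=T$,
\[
d_E\big(\omega^\lambda,(\omega')^{\lambda'}\big)\ge(4\kappa-4s)\tau^{1/p}\ge4s\tau^{1/p}\ge d_E\big(\omega^\lambda,(\omega')^{\lambda}\big).
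\]
The two integrands agree on $U^2$. Hence the pair $(\lambda,\lambda)$ is optimal too.
\end{proof}

At larger scales, optimal couplings need not be permutations and may have very small entries. The first-order optimality conditions control the cost carried by those entries.

\begin{Lem}\label{lem:gwcones}
If $Z$ is a normed space of dimension $D$, then $\G_m(Z)$ satisfies the hypothesis of Lemma~\ref{lem:cones} with $K\le\exp(C'(p+D)m^2)$, where $C'$ is absolute.
\end{Lem}

\begin{proof}
Fix any kernel $o$ on $[m]$, with uniform weights. For each other element of $\G_m(Z)$, choose a representative $\omega$ on $[m]$ and an optimal coupling $\pi$ of $o$ with $\omega$. Put $r=\GW_p(o,\omega)>0$, and let $S\subset[m]^2$ be the support of $\pi$. For $e=(a,b)$ and $e'=(a',b')$, define
\[
u(e,e')=\frac{\omega(b,b')-o(a,a')}{r},\qquad g_e=\sum_{e'}\big(\|u(e,e')\|^p+\|u(e',e)\|^p\big)\pi_{e'}.
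\]
Then $\sum_{e,e'}\|u(e,e')\|^p\pi_e\pi_{e'}=1$ and $\sum_eg_e\pi_e=2$.

\emph{Optimality.} The vector $g$ is the gradient at $\pi$ of the normalized cost. Hence $\sum_eg_e\xi_e=0$ for every matrix $\xi$ supported on $S$ with zero row and column sums. By Birkhoff's theorem, each $e\in S$ belongs to the support of a permutation matrix $P$ supported on $S$. Taking $\xi=P/m-\pi$ shows that $0\le g_e\le2m$ on $S$.

By linear algebra, the same orthogonality gives $g_{(a,b)}=\varphi_a+\psi_b$ on $S$ for some vectors $\varphi,\psi$. View $S$ as a bipartite graph, and normalize one value of $\varphi$ to be zero in each component. Following paths of length less than $2m$, we get $|\varphi_a|,|\psi_b|\le4m^2$. For $e=(a,b)\in S$, put $c_e=\lceil\varphi_a\rceil+\lceil\psi_b\rceil+1$. Then $g_e+1\le c_e\le g_e+3$, so $\sum_{e\in S}c_e\pi_e\le5$.

\emph{Rounding.} Let $\eta=64^{-p}$. For $e\in S$, put
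\[
j_e=\lfloor m^2c_e\pi_e/\eta\rfloor,\qquad\pi^-_e=\frac{\eta j_e}{m^2c_e},
\]
and let $\pi^-$ vanish off $S$. We have
\begin{equation}\label{eq:round}
0\le\pi^-\le\pi,\qquad\sum_eg_e(\pi_e-\pi_e^-)\le\eta,\qquad\sum_{e\in S}j_e\le5m^2/\eta.
\end{equation}
The triple $(S,c,j)$ determines $\pi^-$, and the number of possible triples is at most
\[
2^{m^2}(8m^2+1)^{2m}\big(3(1+5/\eta)\big)^{m^2}.
\]
Since $o$ is fixed, all the functions $u$ lie in one vector space of dimension at most $Dm^2+1$. For a fixed triple, they lie in the unit ball of the seminorm of $L^p(\pi^-\otimes\pi^-;Z)$ on this space. The usual volume bound splits that ball into at most $129^{Dm^2+1}$ sets of diameter at most $1/32$. Classify $\omega$ by its triple and by the set containing $u$. The number of classes is at most $\exp(C'(p+D)m^2)$.

\emph{Gluing.} Let $\omega,\omega'$ be in one class, with data $(r,\pi,u)$ and $(r',\pi',u')$, where $r\ge r'$. Form a probability space $T=T_0\sqcup T_1$ of triples as follows. The set $T_0$ consists of the triples $(a,b,b)$, with masses $\pi^-_{ab}$. The set $T_1$ consists of all triples $(a,b,b')$, with masses
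\[
\frac{(\pi-\pi^-)_{ab}\,(\pi'-\pi^-)_{ab'}}{1/m-\sum_l\pi^-_{al}},
\]
where $0/0=0$. On $T$, the pair $(a,b)$ has law $\pi$ and the pair $(a,b')$ has law $\pi'$. So $u$ and $u'$ pull back to unit vectors $U,U'\in L^p(T^2;Z)$.

On $T_0^2$, their difference has norm at most $1/32$. On the complement $(T_1\times T)\cup(T\times T_1)$, each has norm at most $\eta^{1/p}=1/64$, by \eqref{eq:round}. Thus $\|U-U'\|_p\le1/16$. Using the law of $(b,b')$ as a coupling, we conclude that
\[
\GW_p(\omega,\omega')\le\|rU-r'U'\|_p\le(r-r')+r'/16.\qedhere
\]
\end{proof}

\subsection{Proof of GW-$k_n$-NN Universal Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Lemmas~\ref{lem:gwcones} and~\ref{lem:cones} give the upper bound. Hence $\G(Z)$ has $\sigma$-finite Nagata dimension, and so does $\X\subset\G(\R)$. Lemma~\ref{lem:consistent} gives consistency.

For the lower bound, let $\omega_0$ be a metric on $[m]$ whose $\binom m2$ distances are distinct and lie in $(1,2)$. It is twin-free and $\Gamma$ is trivial. For a set $S$ of unordered pairs, let $\omega_S$ be obtained by increasing the distances in $S$ by $\zeta$. If $\zeta>0$ is small, then all $\omega_S$ are metrics, and Lemma~\ref{lem:isometry} gives
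\[
\GW_p(\omega_S,\omega_{S'})^p=2\zeta^pm^{-2}|S\triangle S'|.
\]
Choose $l=\lfloor m(m-1)/8\rfloor\ge m^2/16$ disjoint blocks of four pairs. Consider the sets $S$ consisting of one pair from each block. By Hoeffding's inequality, the proportion of them that differ from a given one in at most $l/2$ blocks is at most $\exp(-l/8)$. A greedy choice therefore gives at least $\exp(l/8)$ sets with $|S\triangle S'|>l=|S|$ for all distinct $S,S'$. The corresponding $\omega_S$ form a Besicovitch family with hub $\omega_0$.
\end{proof}

\section{Universal Consistency of GW-$k_n$-NN on $Z$-Networks}\label{sec:Z}

A local description of the $m$-node networks does not by itself bound their dimension in $\G(Z)$. A hub may have many more nodes, and different members of a family may use different optimal couplings with it. We show that such a hub can be replaced by one measure on $Z$ for each entry of the kernel, without increasing any distance.

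\subsection{A Wasserstein Model for Hubs}

We keep the notation of Section~\ref{sec:model}.

\begin{Lem}\label{lem:hub}
Let $\omega_1,\dots,\omega_N\in V(\omega_0,w)$, and let $H$ be a $Z$-network with $\GW_p(\omega_i,H)\le2s$ for all $i$. Then there are $\sigma_i\in\Gamma$ and $\nu_{aa'}\in\PP_p(Z)$ such that, for every $i$,
\[
\sum_{a,a'}w_aw_{a'}\,W_p\big(\omega_i(\sigma_ia,\sigma_ia'),\nu_{aa'}\big)^p\le\GW_p(\omega_i,H)^p.
\]
\end{Lem}

\begin{proof}
Glue the $N$ optimal couplings along the nodes of $H$. This gives a finite probability space $T$, a pulled-back kernel still called $H$, and labelings $\lambda_i$ with $d_{T^2}(\omega_i^{\lambda_i},H)=\GW_p(\omega_i,H)$. In particular, $d_{T^2}(\omega_0^{\lambda_i},H)\le3s$. By Lemma~\ref{lem:rigid}(a), there are $\sigma_i\in\Gamma$ with $\Prob(\lambda_i\ne\sigma_i\lambda_1)\le w_*/8$. Replace $\omega_i$ by $\omega_i(\sigma_i\,\cdot,\sigma_i\,\cdot)$ and $\lambda_i$ by $\sigma_i^{-1}\lambda_i$. We then have $\Prob(\lambda_i\ne\lambda_j)\le w_*/4$ for all $i,j$.

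Choose $G\subset T$ and $\lambda\in\{\lambda_1,\dots,\lambda_N\}$ to minimize the penalized cost
\[
J(G,\lambda)=d_{G^2}(\omega_0^\lambda,H)^p+\kappa^p\,\Prob(T\setminus G).
\]
The minimum is at most $J(T,\lambda_1)\le(3s)^p$, so $\beta=\Prob(T\setminus G)\le w_*/4$. Define $H'=H$ on $G^2$ and $H'=\omega_0^\lambda$ elsewhere. We claim that
\begin{equation}\label{eq:claim}
d_{T^2}(\omega_i^\lambda,H')\le d_{T^2}(\omega_i^{\lambda_i},H)\qquad\text{for every }i.
\end{equation}
The lemma then follows by taking $\nu_{aa'}$ to be the conditional law of $H'(x,x')$ given $\lambda x=a$ and $\lambda x'=a'$.

Fix $i$. Put $U=G\cap\{\lambda_i=\lambda\}$, $\theta=\Prob(G\setminus U)$ and $\tau=\beta+\theta\le w_*/2$. The set $E=T^2\setminus U^2$ has measure at most $2\tau$. Let
\[
\Delta_1=d_E(\omega_0^{\lambda_i},H),\qquad\Delta_0=d_E(\omega_0^\lambda,H')=d_{G^2\setminus U^2}(\omega_0^\lambda,H).
\]
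The inequality $J(G,\lambda)\le J(U,\lambda)$, the inequality $J(G,\lambda)\le J(T,\lambda_i)$, and Lemma~\ref{lem:rigid}(b) give, respectively,
\[
\Delta_0\le\kappa\theta^{1/p},\qquad\Delta_1\ge\kappa\beta^{1/p},\qquad\Delta_0+\Delta_1\ge4\kappa\theta^{1/p}.
\]
Thus $\Delta_1\ge3\kappa\theta^{1/p}\ge3\Delta_0$, and $\Delta_1\ge\kappa\max(\beta,\theta)^{1/p}\ge\kappa\tau^{1/p}/2$. It follows that $\Delta_1-\Delta_0\ge\kappa\tau^{1/p}/3\ge4s\tau^{1/p}$. Therefore
\[
d_E(\omega_i^\lambda,H')\le\Delta_0+2s\tau^{1/p}\le\Delta_1-2s\tau^{1/p}\le d_E(\omega_i^{\lambda_i},H).
\]
On $U^2$ the two integrands in \eqref{eq:claim} coincide, which proves the claim.
\end{proof}

In the other direction, Wasserstein hubs can be realized by networks.

\begin{Lem}\label{lem:embed}
Suppose that $F\subset Z^m$ is nonempty and closed, and that $b_p(V)=\infty$ for every nonempty relatively open $V\subset F$. Then $k_n$-NN fails on $\G(Z)$.
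\end{Lem}

\begin{proof}
The hypothesis implies that $Z$ has two distinct points $z_+,z_-$. For $z\in Z^m$, let $\omega_z$ be the uniform network with diagonal $z$, entries $z_+$ above the diagonal, and entries $z_-$ below it. It is twin-free. Its automorphisms preserve the order of $[m]$, so they are trivial.

Let $F'$ be the closure of the intersection of $F$ with a sufficiently small open ball centered in $F$. Then $F'$ satisfies the same hypothesis as $F$. By Lemma~\ref{lem:isometry}, $\GW_p(\omega_z,\omega_{z'})=m^{-2/p}d(z,z')$ on $F'$. In particular, the image of $F'$ in $\G(Z)$ is complete.

Consider a Besicovitch family in $F'$ with hub $\nu\in\PP_p(Z^m)$. Its inequalities are strict, so we may perturb the weights and assume $\nu=\frac1K\sum_{l=1}^K\delta_{y^l}$. Define a uniform network on $[m]\times[K]$ by $H((a,l),(a',l'))=\omega_{y^l}(a,a')$. Coupling $(a,l)$ with $a$ gives $\GW_p(\omega_z,H)\le m^{-2/p}W_p(z,\nu)$. So the image of the family is a Besicovitch family with hub $H$, and Lemma~\ref{lem:fail} applies.
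\end{proof}

\subsection{Proof of the Characterization of $Z$}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Lemma~\ref{lem:consistent} shows that (ii) implies (i). If (iii) does not hold, then $k_n$-NN fails by Lemmas~\ref{lem:kernel} and~\ref{lem:embed}. In particular, (i) implies (iii).

Assume (iii). Fix $m$ and positive rational weights $w$; there are countably many choices. Choose a labeling $\lambda$ of a uniform space $[K]$. For each kernel $\omega$ on $[m]$, regard $\omega^\lambda$ as a point of $Z^{K^2}$. Write $Z^{K^2}=\bigcup_lA_l$ with $b_p(A_l)<\infty$. By the Lindel\"of property, countably many of the sets $V(\omega_0,w)$ cover the twin-free kernels on $[m]$. To prove (ii), it thus suffices to bound the Besicovitch families in
\[
\{\omega\in V(\omega_0,w):\omega^\lambda\in A_l\}.
\]

Let $\omega_1,\dots,\omega_N$ be such a family, with $N\ge2$ and hub $H\in\G(Z)$. By \eqref{eq:identity}, $\GW_p(\omega_i,H)<2s$, so Lemma~\ref{lem:hub} applies. At least $N/m!$ indices have the same $\sigma_i$. After renaming the measures $\nu_{aa'}$, we may take this permutation to be the identity. Let $\nu=\bigotimes_{x,x'\in[K]}\nu_{\lambda x,\lambda x'}$. For distinct $i,j$ among these indices,
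\[
W_p(\omega_i^\lambda,\nu)\le K^{2/p}\GW_p(\omega_i,H)<K^{2/p}\GW_p(\omega_i,\omega_j)\le d(\omega_i^\lambda,\omega_j^\lambda),
\]
where the last distance is that of $Z^{K^2}$. Hence $N\le m!\,b_p(A_l)$, and (ii) holds.

If $Z$ is $\sigma$-$(p,p)$-tame, then so is each $Z^m$, by Lemma~\ref{lem:product}. This gives (iii).

Finally, suppose that $Z$ is neither totally disconnected nor $\sigma$-$(p,p)$-tame. Let $Q\subset Z$ be a closed connected set with more than one point. By Lemma~\ref{lem:kernel}, some nonempty closed $F\subset Z$ has no nonempty relatively open $(p,p)$-tame subset. Any nonempty relatively open subset of $F\times Q$ contains a set $A\times(Q\cap B(c,\rho))$, where $A$ is nonempty and relatively open in $F$, $c\in Q$, and $\diam A\le\rho<\sup_{c'\in Q}d(c,c')$.

Apply Lemma~\ref{lem:converse} to $A$, with $t=p$ and $\Phi(D,u)=D^p+u^p$. By connectedness there are $c_i\in Q$ with $d(c_i,c)=u_i$, and then $d(c_i,c_j)\ge|u_i-u_j|$. The points $(x_i,c_i)$ form a Besicovitch family with hub $\nu\otimes\delta_c$, of any prescribed size. By Lemma~\ref{lem:embed}, applied to $F\times Q\subset Z^2$, the classifier fails.
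\end{proof}

\section{Universal Consistency of fGW-$k_n$-NN on Node-Attributed Graphs}\label{sec:fgw}

In this section $t=\min(p,q)$. Multiply all node distances by $\alpha^{1/q}$ and the metric of $\Omega$ by $(1-\alpha)^{1/q}$, which does not affect tameness. As observed in \cite{BMNN}, the fused distance then becomes $\GW_p$ for the kernels $(d_X(a,a'),f(a))$. We may therefore regard $\Y(\Omega)$ as a subspace of $\G(\R\oplus_q\Omega)$.

\subsection{Tameness of the Attribute Space}

When $p\ne q$, the distance to a hub in $\PP_p(\R\oplus_q\Omega)$ is not determined by the marginals of the hub. We need one more estimate before Lemma~\ref{lem:product} can be applied.

\begin{Lem}\label{lem:fused}
If $A\subset\Omega$ is $(p,t)$-tame, then so is $\R\times A\subset\R\oplus_q\Omega$.
\end{Lem}

\begin{proof}
Let $N_0,\delta$ be the constants of $A$. Take a large family $x_i=(u_i,y_i)$, and let the hub be the law of a pair $(U,Y)$. After a translation, $\eps=\min_ir_i>0$ is attained at a point $(0,y_0)$. Thus $\|U\|_p\le\eps$ and $\|d(y_0,Y)\|_p\le\eps$. Put $a_i=\|d(y_i,Y)\|_p\le r_i$ and $c=(4p+1)\eps$. After a reflection of $\R$ if necessary, a large subfamily has either $|u_i|<2c$ for all $i$, or $u_i\ge2c$ for all $i$.

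In the first case, the pigeonhole principle gives $N_0+1$ points whose coordinates $u_i$ differ by at most $(\delta/2)^{1/t}\eps/8$. If two of them have $a_i\le\eps/8$, their distance is at most $\eps/2$, and they satisfy \eqref{eq:tame} with constant $1/2$. Otherwise $N_0$ of them have $a_i>\eps/8$. Tameness of $A$ then gives a pair with
\[
d(x_i,x_j)^t\le d(y_i,y_j)^t+|u_i-u_j|^t\le\max(r_i,r_j)^t-\tfrac\delta2(\eps/8)^t.
\]

In the second case, put $v_i=u_i-c\ge c$ and $R_i=(a_i^q+v_i^q)^{1/q}$. This is the distance from $x_i$ to $(\delta_c,\operatorname{law}Y)$ in $\PP_p(\R)\oplus_q\PP_p(\Omega)$, and $R_i\ge\eps$. Since $\R$ is $(p,t)$-tame, Lemma~\ref{lem:product} supplies the required pair once we show that $R_i\le r_i$.

Fix $i$, put $D=d(y_i,Y)$, and drop the index. We have $\|D-d(y,y_0)\|_p\le\eps$, and hence $\Ex|D-a|\le2\eps$. Set $\xi=(a/R)^{q-1}$ and $\zeta=(v/R)^{q-1}$. Then $(\xi,\zeta)$ is a unit vector in the dual of $\ell^q$, and $\xi a+\zeta v=R$. Therefore
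\[
r\ge\big\|\xi D+\zeta|u-U|\big\|_p\ge\|\xi D+\zeta u\|_p-\zeta\eps.
\]
Because $u-4p\eps=v+\eps$, it remains to prove that
\begin{equation}\label{eq:dual}
\|\xi D+\zeta u\|_p\ge\xi a+\zeta(u-4p\eps).
\end{equation}
If $a\le v$, then $\xi\le\zeta$, and the left side is at least $\xi\,\Ex D+\zeta u\ge\xi a+\zeta(u-2\eps)$. If $a>v$, apply H\"older's inequality with the function $(D/a)^{p-1}$. Using $z^{p-1}\ge1-p|1-z|$ for $z\ge0$, we get
\[
\|\xi D+\zeta u\|_p\ge\xi a+\zeta u\,\Ex(D/a)^{p-1}\ge\xi a+\zeta u\,(1-2p\eps/a).
\]
Since $u\le2v<2a$, this proves \eqref{eq:dual}.
\end{proof}

For $t=1$, tameness is an intrinsic property of the set.

\begin{Lem}\label{lem:clique}
A set $A\subset\Omega$ is $(p,1)$-tame if and only if its influence cliques have bounded size.
\end{Lem}

\begin{proof}
Let $A$ be $(p,1)$-tame with constants $N,\delta$, and let $F\subset A$ be an influence clique. Choose $o\in F$ with $\rho_0=\rho(o)$ minimal, and use $o$ as the hub. Then $r_x=d(x,o)\le\rho(x)+\rho_0$. The points of $F$ are $\rho_0$-separated, so Lemma~\ref{lem:doubling} bounds the number of them with $r_x\le\rho_0/\delta$. Any two of the remaining points satisfy
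\[
d(x,y)\ge\max(r_x,r_y)-\rho_0>\max(r_x,r_y)-\delta\eps,
\]
where $\eps$ is the least $r_x$ among the remaining points. Hence fewer than $N$ points remain.

If $A$ is not $(p,1)$-tame, it contains arbitrarily large families with $d(x_i,x_j)>\max(r_i,r_j)-\eps/2$ for all $i\ne j$. Their points are distinct. By Ramsey's theorem, we can pass to arbitrarily large subfamilies in which $d(x_i,x_j)>\max(r_i,r_j)$ holds for all pairs or for none. In the first case, $d(x_i,x_j)\le r_i+r_j\le\rho(x_i)+\rho(x_j)$. In the second case,
\[
d(x_i,x_j)\le\max(r_i,r_j)\le r_i+r_j-\eps\le\rho(x_i)+\rho(x_j).
\]
In both cases the subfamily is an influence clique.
\end{proof}

\subsection{Proof of the Characterization of Feature Spaces}

\begin{proof}[Proof of Theorem~\ref{thm:fgw}]
Suppose that $\Omega$ is $\sigma$-$(p,t)$-tame. By Lemma~\ref{lem:fused} so is $Z=\R\oplus_q\Omega$, and $Z$ is then $\sigma$-$(p,p)$-tame because $t\le p$. By Theorem~\ref{thm:Z}, $\G(Z)$ has $\sigma$-finite Nagata dimension. This passes to the subspace $\Y(\Omega)$, and Lemma~\ref{lem:consistent} gives consistency.

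Suppose that $\Omega$ is not $\sigma$-$(p,t)$-tame. By Lemma~\ref{lem:kernel}, some nonempty closed $F\subset\Omega$ has no nonempty relatively open $(p,t)$-tame subset. Fix $y_0\in F$ and $y_*\in\Omega\setminus\{y_0\}$. Let $G(y,u)$ be the structured object with two nodes at distance $u$, carrying the features $y$ and $y_*$. The kernel of $G(y_0,1)$ is twin-free and has no nontrivial automorphism. Near $(y_0,1)$, Lemma~\ref{lem:isometry} gives
\[
4\GW_p\big(G(y,u),G(y',u')\big)^p=\Phi\big(d(y,y'),|u-u'|\big),\qquad\Phi(D,u)=D^p+(D^q+u^q)^{p/q}+u^p.
\]
This function satisfies \eqref{eq:Phi} with $\kappa=2$. For $p\le q$, this follows from $D^p\le(D^q+u^q)^{p/q}\le D^p+u^p$. For $q<p$, it follows from
\[
D^{p-q}u^q\le(D^q+u^q)^{p/q}-D^p\le\tfrac pq\,u^q(D^q+u^q)^{p/q-1}.
\]

Let $F'$ be the closure of a small relatively open neighborhood of $y_0$ in $F$, and let $I$ be a small compact interval around $1$. The map $G$ is bi-Lipschitz on $F'\times I$, so its image is complete. Every nonempty relatively open subset of $F'\times I$ contains a set $A\times[u,u+\diam A]$ with $A$ nonempty and relatively open in $F$. Given $N$, take $x_i,u_i,\nu$ from Lemma~\ref{lem:converse}. The inequalities there are strict, so we may assume $\nu=\frac1K\sum_{l=1}^K\delta_{y^l}$.

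Let $H_\zeta$ be the structured object with two groups of $K$ nodes, at distance $\zeta\in(0,u)$ within a group and at distance $u$ across groups. The first group has features $y^1,\dots,y^K$, and all nodes of the second have feature $y_*$. Coupling the two groups with the two nodes gives
\[
\limsup_{\zeta\downarrow0}\,4\GW_p\big(G(x_i,u+u_i),H_\zeta\big)^p\le\int\Phi(d(x_i,y),u_i)\,d\nu(y).
\]
For small $\zeta$, the objects $G(x_i,u+u_i)$ therefore form a Besicovitch family of size $N$ with hub $H_\zeta\in\Y(\Omega)$. By Lemma~\ref{lem:fail}, $k_n$-NN fails.

The last assertion of the theorem follows from Lemma~\ref{lem:clique}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We check the criterion of Theorem~\ref{thm:fgw}, with $t=\min(p,q)$.

(a) The criterion passes to closed subspaces, and normed spaces were treated after Lemma~\ref{lem:cones}. A manifold as in the statement is covered by countably many sets $A$ with the following property: for some $s>\diam A$ and every $o\in A$, the map $\exp_o$ is $2$-Lipschitz on the tangent ball of radius $s$. For $x\in A\setminus\{o\}$, write $x=\exp_o(d(x,o)v_x)$ with $v_x$ a unit vector. If $d(x,o)\ge d(y,o)$, then
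\[
d(x,y)\le d(x,o)-d(y,o)+2d(y,o)\|v_x-v_y\|.
\]
Splitting the unit tangent sphere into sets of diameter at most $1/32$ gives \eqref{eq:cone}. So $A$ is tame by Lemma~\ref{lem:cones}.

(b) By Lemma~\ref{lem:doubling}, bounded tame sets are totally bounded. A Banach space that satisfies the criterion is therefore $\sigma$-compact, and hence finite-dimensional. The converse is part of (a).

(c) Singletons are tame, so countable spaces satisfy the criterion. Now suppose that a subset $A$ of an ultrametric space has an accumulation point $h$. Choose arbitrarily many points of $A$ with distinct positive distances $r_i$ to $h$. Then $d(x_i,x_j)=\max(r_i,r_j)$, which violates \eqref{eq:tame}. So tame sets have no accumulation points, and they are countable by separability.

(d) Put $\gamma=\theta t$. Suppose that $\gamma\ge1$. Then $\theta p\ge1$, and the normed space $\R^d$ is $(\theta p,\gamma)$-tame. This is the same inequality as $(p,t)$-tameness for the metric $\|x-y\|^\theta$.

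Suppose that $\gamma<1$. The closure of a tame set is tame, since \eqref{eq:tame} passes to limits. By Baire's theorem, it suffices to show that no ball is tame. Given $N$ and $\delta$, put $s_N=1$, and choose successively $s_i>s_{i+1}$ so large that $s_{i+1}s_i^{\gamma-1}<\delta$. For $i<j$,
\[
(s_i-s_j)^\gamma\ge s_i^\gamma-s_js_i^{\gamma-1}>s_i^\gamma-\delta s_N^\gamma.
\]
Rescale the $s_i$ and place them along a ray inside the ball, starting at its center. With the center as hub, every pair violates \eqref{eq:tame}.
\end{proof}

For example, let $\Omega$ be the middle-thirds Cantor set. With the Euclidean metric, $k_n$-NN is universally consistent on $\Y(\Omega)$ by (a). Now give $\Omega$ the ultrametric $3^{-l}$, where $l$ is the first position at which two ternary expansions differ. Then $k_n$-NN fails on $\Y(\Omega)$ by (c). The two feature metrics are bi-Lipschitz equivalent, and so are the two fused distances.

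\section{Conclusions}

For finite networks with uniform measure, we have determined the attribute spaces and finite exponents for which $k_n$-NN is universally consistent. Whenever it is not, the classifier fails on a noiseless problem. For ordinary graphs, the Nagata dimension of the $m$-point spaces is exponential in $m^2$. The following questions are not settled here.

\begin{itemize}
\item For totally disconnected $Z$, can condition (iii) of Theorem~\ref{thm:Z} be checked on $Z^2$ alone?
\item Can the dependence on $p$ be removed from the upper bound in Theorem~\ref{thm:dim}?
\item Is there a description of $(p,t)$-tameness for $t>1$ that does not involve measures, as Lemma~\ref{lem:clique} provides for $t=1$?
\end{itemize}

\end{document}
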